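\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Minimum Source Delay over Packet Selection Rules in Mobile Ad Hoc Networks with Large Drop-Tail Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mobile ad hoc network with dispatch limit $f$, a packet stays in its source until it is handed to its destination or has been dispatched $f$ times. Gao, Shen, Jiang and Li computed this source delay for IID mobility, Bernoulli traffic of rate $\lambda$ and a drop-tail buffer of $M$ packets, when every transmission carries the head-of-line packet. We keep their model, let the source choose which packet to transmit, and determine the least mean source delay up to a factor $1+o(1)$ as $M\to\infty$, for every $f\ge2$. Let $p_0$ and $p_1$ be the probabilities of a direct and of a dispatch opportunity in a slot, and let $\mu=p_0+p_1/f$. With the other parameters fixed, the minimum converges to a constant if $\lambda<\mu$, is asymptotic to $M/(2f\mu)$ if $\lambda=\mu$, and is asymptotic to
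\[
\frac M\mu\min\bigg\{1,\ \frac1f+\sqrt{\Big(1-\frac1f\Big)\frac{\lambda-\mu}{\lambda-p_0}}\bigg\}
\]
if $\lambda>\mu$. For $\lambda=\mu$ and bounded $fp_0/p_1$, we also give an asymptotic formula that is uniform in $f$ and has order $(M/f+M^{2/3})/\mu$. In that regime, always dispatching the packet closest to completion loses a factor of order at least $\min\{f,M^{1/3}\}$. The lower bounds hold for all causal rules, and one family of threshold rules attains them.
\end{abstract}

\section{Introduction}

A node in a mobile ad hoc network (MANET) can transmit only when its position and the medium access protocol allow it, so its packets may wait a long time before they leave. This waiting time is the source delay. It determines how long a packet occupies its source, and without packet redundancy it is a lower bound on the end-to-end delay.

Gao, Shen, Jiang and Li \cite{Gao} derived the distribution of the source delay under the scheme PD-$f$. A source stores up to $M$ packets. When it can reach its destination, it delivers the head-of-line packet. Otherwise it may dispatch that packet, and it discards its own copy after $f$ dispatches. Their analysis evaluates this one scheme and does not say how much of the delay is unavoidable.

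This paper asks how far the mean source delay can be lowered by changing only the choice of packet. There is an obvious candidate, which we call the greedy rule: deliver the least dispatched packet, and dispatch the most dispatched one. It is the analogue of shortest remaining processing time (SRPT) scheduling, which is optimal for a queue with an unlimited buffer \cite{Schrage}.

The greedy rule is indeed asymptotically optimal below capacity. At capacity and moderately above it, the rule is far from optimal. The reason is that the buffer counts packets, whatever work they still need. A buffer filled with packets that each need one more dispatch holds the work of only $M/f$ new packets. By postponing last dispatches, a source can make overflows happen at a small workload, and then release the postponed packets quickly. Postponing causes delay of its own, and we find the best balance. Our contributions are the following, for $f\ge2$ and $M\to\infty$.

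\begin{itemize}
\item We develop a workload framework that gives lower bounds for every causal selection rule, including rules that randomize or leave opportunities unused. We also construct a threshold rule that matches these bounds and has asymptotically maximal throughput.

\item For fixed network and traffic parameters, we determine the leading term of the minimum mean source delay at every load. There is an interval of loads on which the minimum stays bounded while the delay of PD-$f$ is linear in $M$. Above capacity, the minimum follows an explicit square-root law in the excess load.

\item At capacity, and for bounded $fp_0/p_1$, we determine the leading term uniformly in $f$ through a cubic equation. The optimal mean queue length is asymptotic to $M/(2f)$ when $f=o(M^{1/3})$, and has order $M^{2/3}$ for larger $f$. Under the greedy rule it is at least $M/2-2$.
\end{itemize}

Section~\ref{sec:pre} describes the model and the rules, and Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:delay} states the main theorems, which are evaluated on an example in Section~\ref{sec:num}. Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:con} concludes. All proofs are in the appendices.

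\section{Preliminaries}\label{sec:pre}

\subsection{System Models}

\textbf{Network and MAC Model:} In \cite{Gao}, $n$ nodes move over $m\times m$ cells under IID mobility. A fraction $1/\alpha^2$ of the cells is active in each slot, and a random node of each active cell obtains the channel, regardless of its queue. If its destination is in range, the node has a \emph{direct opportunity}. Otherwise it has a \emph{dispatch opportunity} with probability $q$.

Fix one source, and let $D_t$ and $G_t$ indicate a direct and a dispatch opportunity in slot $t$. These two events are exclusive, and different slots are independent. By \cite[Lemma~1]{Gao}, their probabilities are
\begin{equation}\label{eq:p}
p_0=\frac{9n-m^2-z(8n+1-m^2)}{\alpha^2n(n-1)},\qquad
p_1=\frac{q(m^2-9)(1-z)}{\alpha^2(n-1)},
\end{equation}
where $z=(1-m^{-2})^{n-1}$. Our proofs assume only that $p_0,p_1>0$ and $p_0+p_1\le1/4$. This holds in \cite{Gao} whenever $m\ge4$.

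\textbf{Traffic and Buffer Model:} After the transmission in slot $t$, a packet is generated with probability $\lambda\in(0,1)$, independently of all opportunities and of other slots. Let $A_t$ indicate this event. The packet is dropped if and only if the buffer holds $M$ packets at that moment. This is the order of events in the transition matrices of \cite{Gao}. The buffer is initially empty, and ``time $t$'' means the end of slot $t$.

Throughout, $f\ge2$, and we write
\[
s=\frac{p_1}f,\qquad \mu=p_0+s,\qquad \ell=\frac Mf,\qquad h=1-\frac1f .
\]

\subsection{Selection Rules}

The \emph{residual} of a stored packet is $f$ minus the number of times it has been dispatched. A packet is \emph{fresh} if its residual is $f$, and \emph{ripe} if its residual is $1$.

\begin{definition}
A selection rule chooses at most one stored packet at each opportunity. At a direct opportunity the chosen packet leaves. At a dispatch opportunity its residual falls by one, and it leaves if the residual reaches zero. The choice may depend on the past, on the current opportunity and on independent randomness.
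\end{definition}

PD-$f$ is the rule that always chooses the oldest packet.

\subsection{Hold-and-Release Scheme}

Algorithm~\ref{alg} defines the rule HR-$\theta$, which starts in release mode. Here the \emph{workload} $W$ is the sum of all residuals divided by $f$, and ties are broken by age. We take either $\ell+1<\theta<M-1$ or $\theta=\infty$. The rule HR-$\infty$ is the \emph{greedy rule}.

\begin{algorithm}[!ht]
\caption{One slot of HR-$\theta$}\label{alg}
\begin{algorithmic}[1]
\IF{the buffer is not empty}
\STATE At a direct opportunity, deliver a packet of largest residual.
\STATE At a dispatch opportunity in release mode, dispatch a packet of smallest residual.
\STATE At a dispatch opportunity in hold mode, dispatch a packet of smallest residual among those that are not ripe.
\ENDIF
\STATE Admit the new packet, if there is one and there is room.
\STATE Switch from release to hold mode if $W\ge\theta$.
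\STATE Switch from hold to release mode if no packet is fresh.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Like PD-$f$, HR-$\theta$ uses every opportunity at which it has a packet, and it needs no information from other nodes.
\end{remark}

\section{Workload-Based Theoretical Framework}\label{sec:frame}

\subsection{Workload Modeling}

Let $L_t$ be the number of stored packets and $W_t$ the workload at time $t$. Put $H_t=L_t-W_t$, so that $fH_t$ counts the dispatches already made for the stored packets. Define
\[
\xi_t=A_t-D_t-G_t/f,\qquad S_k=\xi_1+\dots+\xi_k,\qquad S_0=0 .
\]
The $\xi_t$ are independent, lie in $[-1,1]$, and have mean $\lambda-\mu$ and variance
\[
\sigma^2=\lambda(1-\lambda)+p_0+p_1/f^2-\mu^2 .
\]
Let $Z_t$ indicate a drop in slot $t$. Let the \emph{waste} $Y_t\in[0,D_t+G_t/f]$ be $D_t+G_t/f$ minus the workload removed in that slot. Every rule satisfies
\begin{gather}
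W_t=W_{t-1}+\xi_t+Y_t-Z_t,\qquad 0\le H_t\le H_{t-1}+G_t/f,\label{eq:dyn}\\
Z_t=1\ \Longrightarrow\ L_t=M\ \text{ and }\ W_t\ge\ell .\label{eq:drop}
\end{gather}

The source delay of a packet is the number of times $t$ at which it is stored.

\begin{definition}
The mean queue length and the mean source delay of a rule are
\[
\overline L=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\E L_t,\qquad
\overline U=\liminf_{T\to\infty}\frac{\sum_{t\le T}\E L_t}{\sum_{t\le T}\E(A_t-Z_t)} .
\]
We write $U^*$ for the infimum of $\overline U$ over all selection rules.
\end{definition}

By (\ref{eq:dyn}), the last denominator is at most $\min\{\lambda T,\mu T+M\}$. We therefore call $\mu$ the capacity, and we have
\begin{equation}\label{eq:little}
\overline U\ge\overline L/\min\{\lambda,\mu\}.
\end{equation}
Under PD-$f$ and HR-$\theta$, the system is a finite Markov chain that can reach the empty state from every state. Little's law then shows that $\overline U$ is the steady-state mean delay of an admitted packet, the quantity computed in \cite{Gao}. In steady state, (\ref{eq:dyn}) gives
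\begin{equation}\label{eq:thr}
\overline U=\frac{\E L}{\lambda-\E Z}=\frac{\E L}{\mu-\E Y}.
\end{equation}

\subsection{Some Basic Results}

The first lemma records the behavior of PD-$f$ for comparison. Let
\[
\mu_{\rm PD}=\frac{p_0}{1-\big(p_1/(p_0+p_1)\big)^f}.
\]

\begin{lemma}\label{lem:pd}
For fixed $p_0,p_1,f$ and $\lambda>\mu_{\rm PD}$, the mean source delay of PD-$f$ is $\overline U_{\rm PD}=M/\mu_{\rm PD}+O(1)$. Moreover,
\[
1<\frac{\mu}{\mu_{\rm PD}}<\max_{x>0}\Big(1+\frac1x\Big)(1-e^{-x})=1.298\ldots,
\]
and this constant is the supremum of the ratio over $p_0,p_1,f$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:pd}.\end{IEEEproof}

For $0<\beta\le\infty$, define a capped workload by $\widehat W^\beta_0=0$ and
\[
\widehat W^\beta_t=\min\big\{\beta,\ (\widehat W^\beta_{t-1}-D_t-G_t/f)^++A_t\big\}.
\]

\begin{lemma}\label{lem:cap}
Let $0<\beta\le M$, and consider a rule under which $Z_t=1$ implies $W_t\ge\beta$.
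\begin{enumerate}
\item[(a)] $W_t\ge\widehat W^\beta_t$ for all $t$.
\item[(b)] If $\lambda=\mu$, then $\overline L\ge(\beta-3)/2$.
\item[(c)] If $\lambda>\mu$, then $\limsup_t\E(\beta-W_t)^+\le\sigma^2/(2(\lambda-\mu))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cap}.\end{IEEEproof}

\begin{remark}\label{rem:greedy}
Every rule satisfies the hypothesis with $\beta=\ell$. A rule that never stores more than $k<M$ non-fresh packets satisfies it with $\beta=M-k$. PD-$f$ and the greedy rule have $k=1$. Their mean source delay is therefore at least $(M-4)/(2\mu)$ at capacity, and at least $M/\mu-O(1)$ at any fixed load above capacity.
\end{remark}

We next describe HR-$\theta$ for finite $\theta$. An \emph{episode} starts whenever hold mode is entered. Its \emph{release part} starts on the return to release mode. The episode ends at the first time from then on at which no packet is ripe or $W\ge\theta$. In the latter case the next episode starts immediately. An episode contains its starting time but not its ending time. Times that belong to no episode are \emph{regular}.

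\begin{lemma}\label{lem:ep}
Under HR-$\theta$ with $\ell+1<\theta<M-1$, the following hold.
\begin{enumerate}
\item[(a)] At most one packet is neither fresh nor ripe. A slot that begins with a fresh packet has no waste.
\item[(b)] At a regular time, at most one packet is not fresh and $L<W+1<\theta+1<M$. Each episode starts with $\theta\le W<\theta+1$.
\item[(c)] The release part ends by its $M$th dispatch opportunity, and the whole episode by its $(fM)$th.
\item[(d)] If the release part starts at $t_0$, then at each time $t$ from $t_0$ up to and including its ending time,
\[
W_t\le\ell+2+\max_{t_0\le j\le t}(S_t-S_j).
\]
\item[(e)] From any starting state, the expected sum of $H_t$ over an episode is at most $M(M+3)/(2s)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ep}.\end{IEEEproof}

\section{Minimum Source Delay Analysis}\label{sec:delay}

We treat loads below, at and above capacity in turn. We call a rule \emph{asymptotically optimal} if, as $M\to\infty$, its mean source delay is $(1+o(1))U^*$ and its throughput is $(1-o(1))\min\{\lambda,\mu\}$.

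\subsection{Below Capacity}

\begin{theorem}\label{th:under}
Fix $p_0,p_1$, $f\ge2$ and $\lambda<\mu$, and let $S^*=\sup_{k\ge0}S_k$. Then
\[
\lim_{M\to\infty}U^*=1+\frac{\E\lceil S^*\rceil}{\lambda}\le1+\frac1\lambda+\frac{\sigma^2}{2\lambda(\mu-\lambda)},
\]
and the greedy rule is asymptotically optimal.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:under}.\end{IEEEproof}

With Lemma~\ref{lem:pd}, this shows that $\overline U_{\rm PD}/U^*$ grows linearly in $M$ whenever $\mu_{\rm PD}<\lambda<\mu$.

\subsection{At Capacity}

In the next theorem, $f$, $p_0$ and $p_1$ may vary with $M$. Any fixed choice of them is covered by taking $\kappa=fp_0/p_1$.

\begin{theorem}\label{th:crit}
Fix $\kappa>0$, let $\lambda=\mu$, and let $B>M/f$ be the solution of
\begin{equation}\label{eq:cubic}
\Big(B-\frac Mf\Big)^2\Big(B+\frac{2M}f\Big)=\frac{3\sigma^2M^2}{s}.
\end{equation}
As $M\to\infty$, uniformly over $f\ge2$ and $p_0,p_1$ with $fp_0\le\kappa p_1$,
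\[
U^*=(1+o(1))\frac{B}{2\mu},
\]
and HR-$\theta$ with $\theta=(1+M^{-1/15})B$ is asymptotically optimal. In particular,
\[
\mu U^*\sim
\begin{cases}
M/(2f), & f/M^{1/3}\to0,\\[2pt]
\frac12(3\sigma^2/s)^{1/3}M^{2/3}, & f/M^{1/3}\to\infty,
\end{cases}
\]
where $3/4\le\sigma^2/s\le2(1+\kappa)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:crit}.\end{IEEEproof}

The term $M/f$ appears because a drop cannot leave less workload than that. The exponent $2/3$ reflects the cost of filling the buffer. When $f$ is large, an episode costs order $M^2/\mu$ in total waiting time and occurs about once in $\theta^2/\mu$ slots, so one minimizes $\theta+M^2/\theta^2$. By Remark~\ref{rem:greedy}, the greedy rule loses a factor of at least $(1-o(1))M/B$, which has order $\min\{f,M^{1/3}\}$.

\subsection{Above Capacity}

\begin{theorem}\label{th:over}
Fix $p_0,p_1$, $f\ge2$ and $\lambda>\mu$, and put
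\[
c=\min\bigg\{1,\ \frac1f+\sqrt{\Big(1-\frac1f\Big)\frac{\lambda-\mu}{\lambda-p_0}}\bigg\}.
\]
Then, as $M\to\infty$,
\[
cM-O(\sqrt M)\le\mu U^*\le cM+o(M).
\]
If $\lambda<p_0+p_1$, then $c<1$, and HR-$\theta$ with $\theta=M\big(1-(1-c)(\lambda-p_0)/s\big)$ is asymptotically optimal. If $\lambda\ge p_0+p_1$, then $c=1$, and the greedy rule is asymptotically optimal.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:over}.\end{IEEEproof}

Thus the limit of $\mu U^*/M$ is $0$ below capacity and $1/(2f)$ at capacity. Above capacity it rises continuously from $1/f$ to $1$.

\section{Numerical Results}\label{sec:num}

We evaluate the formulas for the scenario $n=200$, $m=16$, $q=0.6$, $f=3$ of \cite{Gao}. Equation (\ref{eq:p}) gives $\alpha^2p_0\approx0.0233$ and $\alpha^2p_1\approx0.403$, so $\mu/\mu_{\rm PD}\approx1.05$. The entries below are limits as $M\to\infty$ and do not depend on $\alpha$. No simulation is involved.

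\begin{center}
\begin{tabular}{c|cccccc}
$\lambda/\mu$ & $1$ & $1.01$ & $1.1$ & $1.5$ & $2$ & $3$\\ \hline
$\mu U^*/M$ & $0.167$ & $0.421$ & $0.598$ & $0.830$ & $0.933$ & $1$\\
$\overline U_{\rm PD}/U^*$ & $6.30$ & $2.49$ & $1.76$ & $1.27$ & $1.12$ & $1.05$
\end{tabular}
\end{center}

For $0.953\le\lambda/\mu<1$, the ratio $\overline U_{\rm PD}/U^*$ is unbounded. Above capacity, the greedy rule gains only the factor $1.05$ over PD-$f$. The rest of the gain comes from holding ripe packets.

\section{Related Works}\label{sec:rel}

\subsection{Delay Analysis in MANETs}

The closest work is \cite{Gao}, whose model we use. Neely and Modiano \cite{Neely} studied the trade-off between capacity, redundancy and end-to-end delay in cell-partitioned networks with unlimited buffers. Later studies of buffer-limited MANETs, such as \cite{Liu1,Liu2}, compute throughput and end-to-end delay for specified relaying schemes. They do not optimize the choice of packet at the source.

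\subsection{Scheduling and Control of a Single Queue}

The optimality of SRPT for a given arrival sequence is due to Schrage \cite{Schrage}. That argument does not extend to a drop-tail buffer, because the schedule changes which packets are admitted. Finite waiting rooms are known to upset natural comparisons between queues \cite{Whitt}.

A direct opportunity acts as a negative customer. Gelenbe, Glynn and Sigman \cite{Gelenbe} and Harrison and Pitel \cite{Pitel} showed that stability depends on which customer is removed. The gap between $\mu_{\rm PD}$ and $\mu$ is an instance of that effect. Queues with work removal are analyzed in \cite{Boxma}. Lemma~\ref{lem:pd} and Theorem~\ref{th:under} use standard arguments of this kind.

Theorems~\ref{th:crit} and~\ref{th:over} are the main contribution, and we know of no earlier determination of the optimal delay in those regimes. Balancing a fixed reset cost against a holding cost is classical. It gives the square-root lot size of Harris \cite{Harris} and the cube-root rule of Miller and Orr \cite{Miller}, and our cubic test function follows the verification method of Brownian impulse control \cite{Impulse}. In those problems the reset and its cost are given. Here they arise from the schedule, and the proofs must show that no rule can shed workload more cheaply.

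\section{Conclusion}\label{sec:con}

For the model of \cite{Gao} with a large buffer, we determined the leading term of the least mean source delay that packet selection can achieve. The greedy rule attains it for $\lambda<\mu$ and for $\lambda\ge p_0+p_1$. In between, Remark~\ref{rem:greedy} shows that an asymptotically optimal rule must at times store a number of partly dispatched packets proportional to $M$. The results concern the mean delay under a prescribed drop-tail buffer. They do not cover delay variance, or rules that may refuse a packet while there is room for it.

\appendices

\section{Proof of Lemma~\ref{lem:pd}}\label{app:pd}

Here and below we use Kingman's bound \cite{Kingman}: a random walk started at $0$, whose increments have mean $-d<0$ and variance $\varsigma^2$, has expected supremum at most $\varsigma^2/(2d)$.

Put $p=p_0+p_1$. Under PD-$f$, the times that packets spend at the head of the line are i.i.d. They have finite variance and mean $p^{-1}\sum_{j=0}^{f-1}(p_1/p)^j=1/\mu_{\rm PD}$.

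Let $N_i$ be the number of packets left by the $i$th departure. Then $N_{i+1}\ge\min\{N_i+K_i,M\}-1$, where the $K_i$ are i.i.d.\ and distributed as the number of packets generated in one service time. (If $N_i=0$, the first Bernoulli trial is replaced by a sure arrival.) Since $\E K_i>1$, Kingman's bound gives $\E(M-1-N_i)=O(1)$ in steady state.

By level crossing, the number of packets found by an admitted packet has the same law as $N_i$. A packet that finds $j$ others has mean delay between $j/\mu_{\rm PD}$ and $(j+1)/\mu_{\rm PD}$. This proves the first claim.

With $x=fp_0/p_1$, we have
\[
\mu/\mu_{\rm PD}=(1+1/x)\big(1-(1+x/f)^{-f}\big).
\]
The remaining claims follow from $1+x<(1+x/f)^f<e^x$ and from letting $f\to\infty$ with $x$ fixed.

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

Without a drop, $W_t\ge(W_{t-1}-D_t-G_t/f)^++A_t$. With a drop, $W_t\ge\beta$. Induction gives (a).

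In particular, $\beta-W_t\le(\beta-W_{t-1}-\xi_t)^+$, so
\[
(\beta-W_t)^+\le(\beta-S_t)^++\max_{j\le t}(S_j-S_t).
\]
For $\lambda>\mu$, the mean of the first term tends to zero, and Kingman's bound applies to the second. This proves (c).

For (b), define for $x\ge-1$
\begin{equation}\label{eq:V}
V_\beta(x)=\frac1{\sigma^2}\int_{-1}^x(r+1)(\beta-r)^+\,dr .
\end{equation}
This function is nondecreasing, is constant on $[\beta,\infty)$, and has a Lipschitz derivative. Almost everywhere $\sigma^2V_\beta''(x)\ge\beta-1-2x$, with equality for $x<\beta$. As $\E\xi_t=0$ and $|\xi_t|\le1$, Taylor's formula gives, for $x\ge0$,
\begin{align}
\E V_\beta(x+\xi_t)-V_\beta(x)&\ge(\beta-3)/2-x,\label{eq:Vlow}\\
\E V_\beta(x+\xi_t)-V_\beta(x)&\le(\beta+1)/2-x\qquad\text{if }x\le\beta-1.\label{eq:Vup}
\end{align}
The hypothesis and (\ref{eq:dyn}) imply
\[
V_\beta(W_t)=V_\beta(W_t+Z_t)\ge V_\beta(W_{t-1}+\xi_t).
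\]
Take expectations, apply (\ref{eq:Vlow}) and average over $t$. Since $V_\beta$ is bounded and $L_t\ge W_t$, (b) follows.

\section{Proof of Lemma~\ref{lem:ep}}\label{app:ep}

In either mode, a fresh packet is dispatched only when no residual lies strictly between $1$ and $f$. So there is never more than one such residual. Hence $W\le\ell+1<\theta$ whenever no packet is fresh, and every slot in hold mode begins with a fresh packet. If a fresh packet is present, a direct opportunity removes workload $1$ and a dispatch opportunity removes $1/f$. This proves (a).

When an episode ends with no ripe packet, at most one packet is not fresh, and release mode preserves this property. Also, $W<\theta$ in release mode, and $W$ rises by at most one per slot. This proves (b).

In hold mode, the integer $fH$ increases by one at each dispatch opportunity and is otherwise unchanged. It is less than $(f-1)M$ while a fresh packet is present. In the release part, the number $R\le M$ of ripe packets never increases, and it decreases at each dispatch opportunity. This proves (c).

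Each value of $fH$ in hold mode, and each value of $R$ in the release part, lasts at most $1/p_1$ slots on average. Since $H\le h(R+1)$, the expectation in (e) is at most
\[
\frac1{p_1}\sum_{0\le j<(f-1)M}\frac jf+\frac h{p_1}\sum_{R=1}^M(R+1)
\le\frac{h^2M^2}{2s}+\frac{hM(M+3)}{2fs}\le\frac{M(M+3)}{2s}.
\]

For (d), let $j\in[t_0,t]$ be the last time with no fresh packet. It exists because $t_0$ is such a time, and $W_j\le\ell+1$. If $j<t$, then $W_{j+1}\le\ell+2$, and slots $j+2,\dots,t$ have no waste. Now (\ref{eq:dyn}) gives $W_t\le\ell+2+S_t-S_{j+1}$.

\section{Proof of Theorem~\ref{th:under}}\label{app:under}

The process $\widehat W^\infty_t-A_t$ obeys Lindley's recursion with the i.i.d.\ increments $A_{t-1}-D_t-G_t/f$. So $\widehat W^\infty$ is positive recurrent, and its stationary law is that of $S^*$ plus an independent Bernoulli($\lambda$) variable. The long-run mean of $\lceil\widehat W^\infty\rceil$ is therefore $\Lambda=\lambda+\E\lceil S^*\rceil$. Kingman's bound gives the inequality in the theorem.

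Every rule has $L_t\ge\lceil W_t\rceil\ge\lceil\widehat W^\ell_t\rceil$, by Lemma~\ref{lem:cap}(a). The process $\widehat W^\ell$ is nondecreasing in $\ell$. It agrees with $\widehat W^\infty$ from each zero of $\widehat W^\infty$ until the latter exceeds $\ell$. Apply the renewal-reward theorem to the cycles between these zeros. By monotone convergence, the long-run mean of $\lceil\widehat W^\ell\rceil$ tends to $\Lambda$ as $M\to\infty$. By (\ref{eq:little}), $\liminf U^*\ge\Lambda/\lambda$.

The greedy rule stores at most one non-fresh packet. Hence $L_t=\lceil W_t\rceil$ and
\[
W_t=(W_{t-1}-D_t-G_t/f)^++A_t-Z_t\le\widehat W^\infty_t .
\]
In steady state, $\E L\le\Lambda$ and $\E Z\le\Pr\{L=M\}\le\Lambda/M$. Equation (\ref{eq:thr}) completes the proof.

\section{Proof of Theorem~\ref{th:crit}}\label{app:crit}

In this appendix, implied constants and rates of convergence depend only on $\kappa$, and $M$ is large. From $\lambda=\mu\le1/4$ and $p_0\le\kappa s$ we get
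\[
\tfrac34s\le\tfrac34\mu\le\sigma^2\le2\mu\le2(1+\kappa)s .
\]
For $B\ge\ell$, the left side of (\ref{eq:cubic}) increases from zero and lies between $(B-\ell)^3$ and $B^3$. So $B$ is unique and
\begin{equation}\label{eq:Bsize}
\max\{\ell,M^{2/3}\}\le B\le\ell+O(M^{2/3}).
\end{equation}
The same two bounds give the special cases stated in the theorem. We will also use the identity
\begin{equation}\label{eq:int}
\int_\ell^\beta x(\beta-x)\,dx=\tfrac16(\beta-\ell)^2(\beta+2\ell).
\end{equation}

\subsection{Lower Bound}

If $\ell\ge M^{7/10}$, then $B=(1+o(1))\ell$, and Lemma~\ref{lem:cap}(b) with $\beta=\ell$ suffices. Assume therefore that $\ell<M^{7/10}$, so $B=O(M^{7/10})$. We construct a test function that is unaffected by drops.

Let $V=V_B$ as in (\ref{eq:V}). Let $\psi$ equal $0$ on $(-\infty,\ell-\sqrt M]$, equal $1$ on $[\ell,\infty)$, and be linear in between. For $x\ge-1$ and $b\ge0$, define
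\[
Q(x)=\int_{-1}^x\psi(r)V'(r)\,dr,\qquad
\chi(b)=\min\Big\{1,\frac{b^2}{(M-B)^2}\Big\},\qquad
\Phi(x,b)=V(x)-\chi(b)Q(x).
\]
We have $0\le\sigma^2V'\le(B+1)^2$ and $\sigma^2|V''|\le B+1$. Together with (\ref{eq:cubic}) and (\ref{eq:int}), these bounds give
\begin{equation}\label{eq:Q}
\sigma^2\|Q''\|_\infty=O(M^{9/10}),\qquad
0\le Q\le\frac{M^2}{2s}+\frac{O(M^{19/10})}{\sigma^2}=(1+o(1))\frac{M^2}{2s}.
\end{equation}
The function $\Phi$ is bounded and nonincreasing in $b$. It is nondecreasing in $x$, because $\partial_x\Phi=V'(x)(1-\chi(b)\psi(x))$.

Suppose that $Z_t=1$. We claim that $\Phi(\cdot,H_t)$ is constant on $[W_t,\infty)$. If $W_t\ge B$, then $V'$ vanishes there. Otherwise (\ref{eq:drop}) gives $H_t>M-B$ and $W_t\ge\ell$, so $\chi(H_t)=1$ and $\psi=1$ there. This proves the claim. By (\ref{eq:dyn}), in every slot and for every decision of the rule,
\[
\Phi(W_t,H_t)=\Phi(W_t+Z_t,H_t)\ge\Phi(W_{t-1}+\xi_t,\ H_{t-1}+G_t/f).
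\]

Condition on the past up to time $t-1$, and write $W,H,L$ for the values at that time. We use $\chi(H)\le H/(M-B)$ and
\[
\chi(H+G_t/f)\le\chi(H)+\frac{G_t}f\cdot\frac{2H+1}{(M-B)^2}.
\]
By (\ref{eq:Vlow}), Taylor's formula for $Q$, and (\ref{eq:Q}), the expected increment of $\Phi$ is at least
\begin{align*}
&\frac{B-3}2-W-\frac{H}{M-B}\cdot\frac{\sigma^2\|Q''\|_\infty}2-\frac{s(2H+1)}{(M-B)^2}\|Q\|_\infty\\
&\qquad\ge\frac B2-3-W-(1+o(1))H\ \ge\ \frac B2-3-(1+o(1))L .
\end{align*}
Since $\Phi$ is bounded, averaging over $t$ gives $\overline L\ge(1-o(1))B/2$ for every rule. Inequality (\ref{eq:little}) turns this into the bound on $U^*$.

\subsection{Upper Bound}

Let $\eta=M^{-1/15}$ and $\theta=(1+\eta)B$. By (\ref{eq:Bsize}), $\ell+1<\theta<M-1$. Consider HR-$\theta$, and now let $V=V_{\theta+1}$.

\emph{One episode.} Count time from the start of an episode. Let $\tau$ be the time of the $(fM)$th dispatch opportunity, and put $\Gamma=\max_{0\le j\le k\le\tau}(S_k-S_j)$. Then $\E\tau=M/s$ and $\E\tau^2\le2(M/s)^2$. Doob's inequality and Wald's identity give $\E\Gamma^2\le16\sigma^2\E\tau=O(M)$.

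By Lemma~\ref{lem:ep}(a)--(c), the episode lasts at most $\tau$ slots and $W\le\theta+1+\Gamma$ throughout. Lemma~\ref{lem:ep}(e) and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:cost}
\E\sum_{\rm episode}L_t\le\frac{M(M+3)}{2s}+\E[(\theta+1+\Gamma)\tau]\le\frac{M^2}{2s}+\frac{O(BM)}{\sigma^2}.
\end{equation}
The episode starts with $W\ge\theta$ and, by Lemma~\ref{lem:ep}(d), ends with $W\le\ell+2+\Gamma$. Since $\sigma^2V'=O(B^2)$, identity (\ref{eq:int}) shows that the expected decrease of $V(W)$ over the episode is at least
\begin{equation}\label{eq:gain}
\frac{(\theta-\ell)^2(\theta+2\ell)}{6\sigma^2}-\frac{O(B^2\sqrt M)}{\sigma^2}
\ge\frac{M^2}{2s}+\frac{\eta^2B^3}{6\sigma^2}-\frac{O(B^2\sqrt M)}{\sigma^2}.
\end{equation}
Here we used $(\theta-\ell)^2\ge(B-\ell)^2+\eta^2B^2$ and (\ref{eq:cubic}). As $B\ge M^{2/3}$, both $BM$ and $B^2\sqrt M$ are $o(\eta^2B^3)$. So (\ref{eq:gain}) exceeds (\ref{eq:cost}) by at least $\eta^2B^3/(7\sigma^2)$.

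\emph{Regular times.} The slot after a regular time has no drop. It has waste only if $W<1$, and $V'\le3(\theta+2)/\sigma^2\le4(\theta+2)/\mu$ on $[-1,2]$. By (\ref{eq:Vup}) and $L<W+1$, the conditional expected increment of $V(W)$ in this slot is at most
\[
\theta/2+2-L+4(\theta+2)\,\E[Y\mid\text{past}]/\mu .
\]

\emph{Steady state.} Let $\nu$ be the long-run number of episodes per slot. The mean increment of $V(W)$ is zero. Adding the contributions of episodes and regular times, we obtain
\begin{equation}\label{eq:bal}
\E L+\nu\,\frac{\eta^2B^3}{7\sigma^2}\le\frac\theta2+2+4(\theta+2)\frac{\E Y}\mu .
\end{equation}
Since $\E Y\le\mu$, it follows that $\nu=O(\sigma^2/(\eta B)^2)=O(sM^{-6/5})$. Episodes therefore occupy a fraction of time at most $\nu M/s=O(M^{-1/5})$.

A drop requires an arrival in a slot that follows a non-regular time. Hence $\E Y=\E Z=O(\mu M^{-1/5})$. Substituting this back into (\ref{eq:bal}) gives $\E L\le(1+o(1))B/2$. Equation (\ref{eq:thr}) completes the proof.

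\section{Proof of Theorem~\ref{th:over}}\label{app:over}

In this appendix, implied constants may depend on $p_0,p_1,f,\lambda$, and $M$ is large. Put
\[
a=\lambda-p_0,\qquad v=\lambda-\mu=a-s>0,\qquad u=p_0+p_1-\lambda=p_1-a,\qquad \rho=\sqrt{v/(ah)} .
\]
Then $u+v=hp_1$, $1-\rho^2=u/(fah)$ and $c=\min\{1,1-h(1-\rho)\}$. Thus $c<1$ exactly when $u>0$. In that case, define
\[
y=\frac{Mu}{p_1}=\frac{hMu}{u+v},\qquad \gamma=\frac y{1+\rho}.
\]
Direct substitution gives
\begin{equation}\label{eq:gam}
\frac{s\gamma}a=hM(1-\rho)=(1-c)M,\qquad
\gamma^2\Big(\frac1a+\frac1u\Big)=(y-\gamma)^2\Big(\frac1u+\frac1v\Big).
\end{equation}
The threshold in the theorem is $\theta=M-\gamma$.

\subsection{An Area Inequality}

For $C\ge0$ and real $k\ge0$, let
\[
\varphi_C(k)=\big(\min\{uk,\ hM-vk,\ C-ak\}\big)^+ .
\]
If $u\le0$, this function vanishes. If $u>0$, we claim that
\begin{equation}\label{eq:area}
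\int_0^\infty\varphi_C(k)\,dk\le\gamma C/a .
\end{equation}
The support lies in $[0,C/a]$, so the claim is clear if $\max\varphi_C\le\gamma$. Otherwise, the set $\{\varphi_C>x\}$ has length at most $C/a-x(1/a+1/u)$ for $0\le x\le\gamma$. For $x>\gamma$, its length is at most $(y-x)^+(1/u+1/v)$. Integrating over $x$ bounds the area by
\[
\frac{\gamma C}a-\frac{\gamma^2}2\Big(\frac1a+\frac1u\Big)+\frac{(y-\gamma)^2}2\Big(\frac1u+\frac1v\Big),
\]
which equals $\gamma C/a$ by (\ref{eq:gam}).

\subsection{Lower Bound}

Let $\Delta_{t,k}$ be the sum of the absolute deviations from their means of the three counts $\sum A_j$, $\sum D_j$, $\sum G_j$ over $t-k<j\le t$. Put
\[
\Xi_t=\max_{0\le k\le t}\big(\Delta_{t,k}-k/\sqrt M\big).
\]
This is at most the sum of the suprema of six random walks with drift $-1/(3\sqrt M)$ and bounded variance. Hence $\E\Xi_t=O(\sqrt M)$, uniformly in $t$.

Fix any rule and a horizon $T$. The times of drops cut $\{1,\dots,T\}$ into an initial interval and intervals that each begin with a drop and contain no other. Consider one of the latter, beginning at $t_0$. Let $C$ be the number of packets that leave during it through their $f$th dispatch.

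For $t=t_0+k$ in this interval, $M-L_t$ equals the number of departures minus the number of arrivals since $t_0$. The departures number at most $\sum(D_j+G_j)$, and also at most $C+\sum D_j$. Moreover, $L_t\ge W_t\ge\ell+S_t-S_{t_0}$ by (\ref{eq:dyn}) and (\ref{eq:drop}). These three facts give
\[
M-L_t\le\min\{uk,\ C-ak,\ hM-vk\}+k/\sqrt M+\Xi_t .
\]
For $k>2M/v$ we have $hM-vk+k/\sqrt M<0$. Hence, for all $k$,
\[
M-L_t\le\varphi_C(k)+2\sqrt M/v+\Xi_t .
\]
In the initial interval, $L_t\ge S_t$ gives $M-L_t\le(M-vt/2)^++\Xi_t$. The first term has a finite sum and does not affect the time average.

If $u\le0$, we conclude that $\overline L\ge M-O(\sqrt M)$. Suppose that $u>0$. The function $\varphi_C$ is unimodal and at most $C$, so (\ref{eq:area}) gives $\sum_{k\ge0}\varphi_C(k)\le(\gamma/a+1)C$. Each packet counted by $C$ has used $f$ dispatch opportunities. The sum of $C$ over all intervals therefore has mean at most $sT$. By (\ref{eq:gam}),
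\[
\overline L\ge M-s\gamma/a-O(\sqrt M)=cM-O(\sqrt M).
\]
In both cases (\ref{eq:little}) gives the lower bound of the theorem.

\subsection{Upper Bound}

The greedy rule has waste only when $W<1$. By Lemma~\ref{lem:cap}(c) with $\beta=M-1$, this event has steady-state probability $O(1/M)$. Since $L\le M$, equation (\ref{eq:thr}) settles the case $u\le0$.

Let $u>0$ and consider HR-$\theta$ with $\theta=M-\gamma$. The numbers $\ell<M-y<\theta<M$ are separated by gaps of order $M$. A \emph{cycle} runs from the start of one episode to the start of the next.

There are no drops after regular times. By Lemma~\ref{lem:ep}(c), a cycle therefore lasts at most the time to see $fM$ dispatch opportunities plus the time for the walk $S$ to rise by $M$ after the episode. Its length has second moment $O(M^2)$ from every starting state. Hence an event of probability $o(1)$ contributes $o(M)$ to the mean length and the mean waste of a cycle, and $o(M^2)$ to the mean sum of $M-L_t$.

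Fix a sufficiently large constant $K$. By Kolmogorov's inequality, with probability $1-o(1)$ the three counts stay within $M^{2/3}$ of their means during the $KM$ slots after a cycle starts. We work on this event, and write $\approx$ for equality up to $O(M^{2/3})$.

By Lemma~\ref{lem:ep}(c) and (d), the workload up to the end of the release part is at most
\[
\ell+vM/p_1+O(M^{2/3})=M-y+O(M^{2/3})<\theta .
\]
So the episode is followed by regular times, and the next cycle starts with $H<1$. This holds whatever the starting state of the present cycle. In the stationary sequence of cycles, a cycle thus starts with $H<1$ and $L\approx\theta$ with probability $1-o(1)$. We follow such a cycle, counting $k$ from the start of each part.

\emph{Hold mode.} Here $L_t=\min\{M,L_{t-1}+A_t-D_t\}$ and $H_t=H_{t-1}+G_t/f$. Hence $L\approx\min\{M,\theta+ak\}$ and $H\approx sk$. By Lemma~\ref{lem:ep}(a), the number of fresh packets is
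\[
L-H/h+O(1)\approx\min\{M,\theta+ak\}-sk/h .
\]
By (\ref{eq:gam}), the right side moves linearly from $\theta$ at $k=0$ to $\rho M$ at $k=\gamma/a$, and then linearly to zero at $k=hM/s$. So hold mode lasts $\approx hM/s$ slots and ends with $\approx M$ ripe packets. It has no waste.

\emph{Release part.} Here $L_t=\min\{M,L_{t-1}+A_t-D_t-G_t\}$. Since $u>0$, we get $L\approx M-uk$, with $O(M^{2/3})$ drops. No fresh packet is dispatched, and arrivals outpace direct opportunities at rate $a>0$. So only $O(M^{2/3})$ direct opportunities find no fresh packet. The waste is therefore $O(M^{2/3})$, and the number of ripe packets is $\approx M-p_1k$. This part lasts $\approx M/p_1=y/u$ slots.

\emph{Regular times.} Here $L\approx W\approx M-y+vk$, with no drops and no waste. This part lasts $\approx(y-\gamma)/v$ slots.

Up to $O(M^{2/3})$, the free space $M-L$ thus falls from $\gamma$ to $0$ at rate $a$ and stays there until hold mode ends. It then rises to $y$ at rate $u$, and falls back to $\gamma$ at rate $v$. The three sloping pieces have total duration
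\[
T_0=\frac\gamma a+\frac yu+\frac{y-\gamma}v .
\]
By (\ref{eq:gam}), the area under them is
\[
\frac{\gamma^2}{2a}+\frac{y^2}{2u}+\frac{y^2-\gamma^2}{2v}=\gamma T_0 .
\]
Since $vT_0=hM-s\gamma/a$, the flat piece has duration $hM/s-\gamma/a=vT_0/s$. The cycle therefore has length $\approx aT_0/s$, which is of order $M$.

A steady-state mean equals the expected sum over a stationary cycle divided by the expected cycle length. Hence
\[
\E(M-L)=s\gamma/a+o(M)=(1-c)M+o(M),\qquad \E Y=o(1).
\]
Equation (\ref{eq:thr}) completes the proof.

\end{document}
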